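# Minimum k-Partition with Power-Law Interference: An Approximation Scheme, and Asymptotic Exactness of the Semidefinite Relaxation on Random Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The co-channel interference that no frequency plan can avoid is the optimal value of a minimum $k$-partition problem, where $k$ is the number of channels. Eisenblätter found that the semidefinite relaxation of this problem gives unexpectedly good lower bounds for real networks. We study the weights that arise from path loss: transmitters are points in $\mathbb R^d$, and two of them at distance $r$ interfere with strength $r^{-\alpha}$.

For fixed $d$ and $\alpha>0$, we give a deterministic polynomial-time approximation scheme for all point sets, with $k$ part of the input. We also show that the semidefinite bound is within a factor $1+\varepsilon$ of the optimum once the valid inequalities on $O_\varepsilon(k)$ vertices are added.

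In random planar networks no inequality has to be added. Let $n$ transmitters be drawn independently from a bounded density with bounded support, let $\alpha>2$, and let $k$ and $n/k$ tend to infinity. Then the ratio of the semidefinite bound to the optimum tends to one in probability, while that of the standard linear relaxation tends to zero. The planar exactness result relies on recently announced sharp Fourier minorants for the triangular lattice. The results for arbitrary point sets do not.

## 1 Introduction

A cellular network has many more transmitters than channels. Channels must therefore be reused, and reuse causes interference. An operator who holds a frequency plan wants to know how much of its interference is unavoidable, and this calls for lower bounds close to the optimum.

### 1.1 Frequency Planning

If only co-channel interference is counted, planning with $k$ channels is the MINIMUM $k$-PARTITION problem. The transmitters are divided into at most $k$ classes, and the total weight of the pairs within classes is minimized.

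The full GSM model also contains adjacent-channel interference, separation requirements and locally blocked channels [1, 10]. We do not treat these. Our lower bounds remain valid in their presence, but our plans do not take them into account.

Interference weights are far from arbitrary. In the standard propagation model, received power falls off as $r^{-\alpha}$ with the distance $r$, where the path loss exponent $\alpha$ typically lies between 2 and 5. This is the structure we exploit.

### 1.2 Quality Guarantees

Eisenblätter [10] applied the semidefinite relaxation of [15, 19] to five realistic networks. He obtained the first significant lower bounds for them, with remaining gaps between 102% and 339%. As a tentative explanation, he showed that the relaxation implies a shifted form of every hypermetric inequality. He left open how its value relates to the optimum. The relaxation has since become the basis of branch-and-cut methods [16].

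For arbitrary nonnegative weights and $k\ge3$, no finite approximation ratio is attainable unless $\mathcal P=\mathcal{NP}$, because the optimum vanishes exactly when the graph of positive weights is $k$-colorable. Geometry alone does not help, since 3-coloring remains hard for unit disk graphs [6]. Approximation schemes are known for fixed $k$ when the weights are themselves distances [13]. We know of none for path loss with $k$ part of the input.

The closest asymptotic results are those of McDiarmid and Reed [23] and McDiarmid [22]. They count the channels needed when reuse below a threshold distance is forbidden. In dense planar networks this number is governed by the triangular lattice, and it exceeds the clique bound by the factor $2\sqrt3/\pi$. Hexagonal reuse patterns are classical in engineering [21], and lattice patterns are compared with one another in [3].

The interference on a single channel is a Riesz energy. Its asymptotics are studied in [17], and Cohn and Kumar [8] bound it by Fourier analysis. For packing problems, bounds of this kind are known to be analogues of the Lovász theta function [20].

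### 1.3 Sketch of Results

Theorem 1 concerns arbitrary point sets in fixed dimension with power-law weights. It shows that valid inequalities on $O_\varepsilon(k)$ vertices reduce the gap of the relaxation to $1+\varepsilon$. It also gives a polynomial-time algorithm that finds a $(1+\varepsilon)$-optimal plan, and hence a lower bound of the same quality. If $\alpha>d$, the weights may deviate from the power law by bounded factors. For the algorithm, these factors must vary regularly.

Two features stand in the way of the usual grid arguments. First, a tight group of about $k$ transmitters may need every channel, so we cannot give up even one channel or cut through the group. Second, for $\alpha\le d$ the interference between distant parts of the network may dominate. We contract the tight groups before cutting, and we account for distant interference with the shifted inequalities of [10].

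Theorem 2 shows that the unmodified relaxation is asymptotically exact on random networks when $\alpha>d$ and $k,\,n/k\to\infty$, in every dimension in which the Cohn–Kumar bound is sharp. By [8, 9] these include $d=1,8,24$, and by the preprints [24, 25] they include the plane. Under the same planar input, Props. 2 and 3 show that the relaxation certifies the classical reuse patterns on large hexagonal grids, and that optimal plans for uniformly random networks are locally hexagonal.

### 1.4 Preliminaries

We write $|x|$ for the Euclidean norm and $B(u,s)$ for the closed ball with center $u$ and radius $s$. The letter $C$ denotes constants that depend only on $d$, $\alpha$ and the distortion $K$ defined below, and in Sec. 6 also on the density.

Algorithms receive points with rational coordinates. They use the weights only to compare sums of nonnegative terms, so it suffices to evaluate the weights to a fixed relative accuracy.

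We borrow several tools: the representation of power laws by balls [11], shifted grids [2, 18] with the finitely many shifts of [4], the enumeration of configurations [14], the subtraction of a uniform background [7], and the coloring of small tiles along a lattice [23].

## 2 The Minimum k-Partition Problem with Path Loss

Fix $d\ge1$ and $\alpha>0$, and put $g_{xy}=|x-y|^{-\alpha}$.

**Definition 1.** A *network* consists of a set $V\subset\mathbb R^d$ of $n$ distinct points, called transmitters, an integer $k\ge2$, and a weight $w_{xy}$ for each unordered pair of transmitters. It has *distortion* $K$ if $g\le w\le Kg$. A *plan* assigns one of $k$ channels to each transmitter, and the transmitters on one channel form a *class*. The *cost* of a plan is the total weight of the pairs within classes.

We write $\mathrm{opt}$ for the least cost, and $\mathrm{opt}(U)$ for the least cost of the subnetwork $U\subseteq V$. The distance from $x$ to its $j$-th nearest neighbor in $V\setminus\{x\}$ is $r_j(x)$.

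**Definition 2.** A network is *$H$-regular* if it comes with a division of $V$ into at most $H$ types such that, for $0\le\tau\le\frac14$,
$$w_{x'y'}\le(1+H\tau)\,w_{xy}$$
whenever $x'$ has the type of $x$, $y'$ has the type of $y$, and $|x-x'|,|y-y'|\le\tau|x-y|$.

The pure power law $w=g$ has distortion 1 and is $2^{\alpha+2}$-regular. Types can represent a bounded number of power levels and antenna patterns.

Let $\mathcal P_{\le k}(V)$ be the convex hull of the incidence vectors of plans, in which $z_{xy}=1$ if $x$ and $y$ share a channel. The standard linear relaxation [5] consists of $0\le z\le1$, the triangle inequalities $z_{xv}+z_{vy}-z_{xy}\le1$, and the clique inequalities $z(U)\ge1$ for $|U|=k+1$. Here $z(U)$ is the sum of $z$ over the pairs in $U$. We denote the value of this relaxation by $\mathrm{lp}$.

The following observation is used to complete partial plans.

**Lemma 1.** *Let $x$ have no channel in a partial plan, and let $S\subseteq V\setminus\{x\}$ have at most $3k/4$ elements. Then $x$ can be given a channel at an additional cost of at most $\frac4k\sum_{y\notin S\cup\{x\}}w_{xy}$.*

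*Proof.* At least $k/4$ channels are not used in $S$, and their classes are disjoint. Take the cheapest of them. □

## 3 A Semidefinite Relaxation and Its Certificates

For a vector $z$ indexed by pairs, let $Z$ be the symmetric matrix with entries $z_{xy}$ and unit diagonal. The relaxation studied in [10] is
$$\Theta_{k,n}=\{z\ge0 \mid Z-\tfrac1k\mathbf 1\mathbf 1^T\succeq0\}.$$
It contains $\mathcal P_{\le k}(V)$. Its inequalities $b^TZb\ge(\sum_xb_x)^2/k$ are the shifted hypermetric inequalities. Taking for $b$ the indicator vector of $U$ gives
$$z(U)\ge\varphi(|U|),\qquad \varphi(m)=\max\Big\{0,\frac{m(m-k)}{2k}\Big\}.\tag{1}$$

Let $\Theta^M_{k,n}$ consist of the $z\in\Theta_{k,n}$ whose restriction to $U$ lies in $\mathcal P_{\le k}(U)$ whenever $|U|\le Mk$. Write $\mathrm{sdp}$ and $\mathrm{sdp}_M$ for the minimum of $\langle w,z\rangle$ over $\Theta_{k,n}$ and $\Theta^M_{k,n}$, respectively. Then $\mathrm{sdp}\le\mathrm{sdp}_M\le\mathrm{opt}$.

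We use two kinds of certificates. The first comes from balls. Give the set of balls $B(u,s)$ the measure $d\mu=c\,s^{-\alpha-d-1}\,du\,ds$. The balls containing two distinct points have finite measure. By symmetry and scaling, we can choose $c$ so that
$$g_{xy}=\mu\{B\mid x,y\in B\}.\tag{2}$$
For $B=B(u,s)$, write $LB=B(u,Ls)$. Substitution gives, for measurable $G\ge0$,
$$\int G(LB)\,d\mu(B)=L^{\alpha+d}\int G(B)\,d\mu(B).\tag{3}$$

Put $m(B)=|B\cap V|$, and define
$$\Phi=\int\varphi(m)\,d\mu,\qquad T(A)=\int_{m\ge Ak}\frac{m^2}{2k}\,d\mu .$$
By (1) and (2), every $z\in\Theta_{k,n}$ and every $w\ge g$ satisfy
$$\tfrac12T(2)\le\Phi\le\int z(B\cap V)\,d\mu=\langle g,z\rangle\le\langle w,z\rangle.\tag{4}$$

The second kind of certificate comes from positive definite functions.

**Definition 3.** The dimension $d$ is *sharp* if some lattice $\Lambda\subset\mathbb R^d$ of covolume one has the following property. For all $t>0$ and $\varepsilon>0$, there is a continuous, integrable, positive definite function $f\colon\mathbb R^d\to\mathbb R$ with $f(u)\le e^{-t|u|^2}$ for $u\neq0$ and
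$$\int f-f(0)\ \ge\ \vartheta(t)-\varepsilon,\qquad\text{where }\ \vartheta(t)=\sum_{v\in\Lambda\setminus\{0\}}e^{-t|v|^2}.$$
For $\alpha>d$ we then put $\zeta=\sum_{v\in\Lambda\setminus\{0\}}|v|^{-\alpha}$.

Dimension 1 is sharp by [8, Sec. 9], and dimensions 8 and 24 are sharp by [9]. Sharpness of dimension 2, with $\Lambda$ the triangular lattice, was conjectured in [8]. It is supplied by the sharp Gaussian Fourier minorants announced in the preprints [24, 25]. We use that result as a black box and have not checked its proof. Every statement that depends on sharpness says so.

## 4 The Relaxations and the Optimum

Our first result makes no assumption on the positions of the transmitters or on $k$.

**Theorem 1.** *Fix $d\ge1$, $\alpha>0$, $K\ge1$ and $\varepsilon>0$, and assume that $K=1$ or $\alpha>d$.*

1. *There is a constant $M$ such that $\mathrm{opt}\le(1+\varepsilon)\,\mathrm{sdp}_M$ for every network of distortion $K$.*
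2. *For every fixed $H$, a deterministic polynomial-time algorithm finds a plan of cost at most $(1+\varepsilon)\,\mathrm{opt}$ for every $H$-regular network of distortion $K$. The number $k$ is part of the input.*

Some additional inequalities are needed in the first part.

**Proposition 1.** *For $w=g$ and every odd $k\ge3$, there are networks with $n/k$ arbitrarily large and $\mathrm{sdp}/\mathrm{opt}$ below any given number greater than $\frac{k+1}{2k}$.*

*Proof.* Take two groups of $(k+1)/2$ transmitters, each of very small diameter, at distance one. Every plan has a co-channel pair, so it costs at least about 1.

Put $z=0$ within the groups and $z=2/(k(k+1))$ between them. The eigenvalues of $Z-\frac1k\mathbf 1\mathbf 1^T$ are $0$, $1-\frac1k$ and $1$, and the value of $z$ is about $\frac{k+1}{2k}$. Now take many copies far apart, with $z=1/k$ between copies. The matrix $Z-\frac1k\mathbf 1\mathbf 1^T$ is then block diagonal and remains positive semidefinite. □

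On random networks in a sharp dimension, this loss disappears.

**Theorem 2.** *Let $d$ be sharp, $\alpha>d$ and $w=g$. Draw $n$ transmitters independently from a bounded probability density $\rho$ with bounded support. Suppose that $k\to\infty$ and $N=n/k\to\infty$. Then both*
$$\frac{\mathrm{sdp}}{nN^{\alpha/d}}\quad\text{and}\quad\frac{\mathrm{opt}}{nN^{\alpha/d}}\quad\text{converge in probability to}\quad\frac\zeta2\int\rho^{1+\alpha/d}.$$
*In contrast, $\mathbb E[\mathrm{lp}]/(nN^{\alpha/d})=O(1/k)$.*

On a regular grid, $k$ does not have to be large. If $k=i^2+ij+j^2$ with integers $i,j$, the triangular lattice has a similar sublattice of index $k$. The classical reuse pattern gives one channel to each coset.

**Proposition 2.** *Assume that dimension 2 is sharp for the triangular lattice. Let $\alpha>2$ and $w=g$, and fix $k=i^2+ij+j^2\ge3$. Let $V$ consist of the points of the triangular lattice in a square whose side tends to infinity. Then the classical pattern costs $(1+o(1))\,\mathrm{sdp}$.*

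Plans that attain the asymptotic bound are forced to look like this pattern.

**Proposition 3.** *Assume that dimension 2 is sharp for the triangular lattice. Let $\alpha>2$ and $w=g$. Consider networks in the unit square with $N=n/k\to\infty$, and plans of cost $(\zeta/2+o(1))\,nN^{\alpha/2}$. Put $a=(2/(\sqrt3N))^{1/2}$ and fix $\varepsilon>0$. Then all but $o(n)$ transmitters $x$ have exactly six co-channel transmitters within distance $1.7a$, and these lie within $\varepsilon a$ of the six vertices of a regular hexagon with center $x$ and circumradius $a$.*

By Theorem 2, optimal plans for uniformly random networks with $k,N\to\infty$ satisfy the cost hypothesis in probability. The fraction of exceptional transmitters in these plans therefore tends to zero in probability.

## 5 Proving Theorem 1 Using Blocks of Size O(k)

We first solve networks with $O(k)$ transmitters and then reduce the general case to these. Throughout this section, $0<\delta\le\frac1{10}$.

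**Lemma 2.** *For $M,K\ge1$ there is an integer $q=q(M,K)\ge M$ with the following property. In every optimal plan for a network of distortion $K$ with $n\le Mk$, each class has at most $q$ elements. If $n>k$, then any two transmitters $x,y$ in one class satisfy $|x-y|\ge(qK)^{-1/\alpha}\,r_k(x)$.*

*Proof.* If $n\le k$, no class has two elements. So let $n>k$, and put $s(x)=r_j(x)$ with $j=\lfloor3k/4\rfloor+1$.

Remove the channel of $x$ and apply Lemma 1, with $S$ its $j-1$ nearest neighbors. By optimality, the weight between $x$ and the rest of its class is at most $4MK\,s(x)^{-\alpha}$. Hence at most $q_0=2^{\alpha+2}MK$ other members of the class lie within distance $2s(x)$ of $x$.

Consider the balls $B(x,s(x))$ for $x$ in one class. If several of them have a common point, their centers lie within $2s(x)$ of the center $x$ of the largest. So no point lies in more than $q_0+1$ of these balls. Each ball contains more than $3k/4$ of the at most $Mk$ transmitters. The class therefore has at most $q=\lceil2M(q_0+1)\rceil$ elements.

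Finally, fewer than $k$ other transmitters are closer to $x$ than $r_k(x)$, so some channel is used by none of them. Giving $x$ this channel costs at most $qK\,r_k(x)^{-\alpha}$. By optimality, this also bounds $|x-y|^{-\alpha}$. □

**Proposition 4.** *For fixed $M,K,H,\delta$, a plan of cost at most $(1+\delta)\,\mathrm{opt}$ can be found in polynomial time for $H$-regular networks of distortion $K$ with $n\le Mk$.*

*Proof.* Assume $n>k$. For $l\in\mathbb Z$, let $V_l=\{x\in V\mid r_k(x)\le2^l\}$. Each ball $B(x,2^l)$ with $x\in V_l$ contains more than $k$ transmitters, so fewer than $M$ of these balls can be pairwise disjoint. Thus $V_l$ is covered by at most $M$ balls of radius $2^{l+1}$.

Put $\gamma=(qK)^{-1/\alpha}$, and fix an integer $p$ with
$$\tau:=2^{1-p}\sqrt d/\gamma\le\min\{1/4,\ \delta/H\}.$$
A *cell of level $l$* is a nonempty set consisting of all transmitters of $V_l$ that have a given type and lie in a given standard dyadic cube of side $2^{l-p}$. The number of cells of each level is at most a constant $J$. Each cell of level $l-1$ lies in a cell of level $l$.

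The *level of a pair* $xy$ is the least $l$ with $x,y\in V_l$. For this $l$, let $\bar w_{xy}$ be the largest $w_{x'y'}$ over distinct $x',y'$ in the level-$l$ cells of $x$ and $y$, respectively. Then $\bar w\ge w$.

If $x$ and $y$ share a channel in an optimal plan, Lemma 2 gives $|x-y|>\gamma2^{l-1}$. Their cells then have diameter at most $\tau|x-y|$, so $\bar w_{xy}\le(1+\delta)w_{xy}$. It therefore suffices to minimize the $\bar w$-cost over the plans whose classes have at most $q$ elements.

This is a shortest path problem. The *profile* of a channel at level $l$ lists how many of its transmitters lie in each cell of that level. A *state* is a multiset of $k$ profiles. A *transition* into level $l$ is a multiset of $k$ pairs $(a,b)$, where $a$ is a profile at level $l-1$ and $b$ counts transmitters of $V_l\setminus V_{l-1}$ in the cells of level $l$. We require that the entries of each pair sum to at most $q$, and that the vectors $b$ add up to the actual numbers of new transmitters in the cells.

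A transition determines the state before it and the state after it. It also determines the $\bar w$-cost of the co-channel pairs of level $l$, since their weights depend only on cells of level $l$. So every admissible plan gives a path, starting at the empty state, whose length is its $\bar w$-cost. Conversely, a path gives a plan of that cost: at each level, match the channels to the pairs $(a,b)$ by their profiles, and distribute the new transmitters according to $b$.

There are at most $(k+1)^{(q+1)^{2J}}$ transitions per level. The number of levels between $V_l=\emptyset$ and $V_l=V$ is polynomial in the input length. □

The next proposition cuts an arbitrary network into such pieces.

**Proposition 5.** *For $A\ge2$ there is a constant $M=M(A,\delta)\ge A$ with the following property. Given a network of distortion $K$, one can compute in polynomial time a list of partitions of $V$ into blocks of at most $Mk$ transmitters. For each partition, any plans for the blocks can be merged into a plan for $V$ in polynomial time. For at least one partition in the list, merging adds at most*
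$$K\,T(A)+C\delta\Phi$$
*to the sum of the costs of the block plans, whatever these plans are.*

*Proof.* Put $L=1+\lceil\delta^{-\alpha-1}\rceil$ and $M=\lceil A\,(L^{\alpha+d}/\delta)^{1/2}\rceil$, and let $D\ge L$ be an odd integer. If $n\le Mk$, take a single block. So assume $n>Mk$.

*Step 1: The local scale.* For $u\in\mathbb R^d$, let $R(u)$ be the least radius such that $B(u,R(u))$ contains at least $3k/2$ transmitters. The function $R$ is positive and 1-Lipschitz. The open ball of radius $R(u)$ about $u$ contains fewer than $3k/2$ transmitters. We claim that
$$F(x):=\frac1k\sum_{y\ne x}\max\{|x-y|,R(x)\}^{-\alpha}\quad\text{satisfies}\quad\sum_{x\in V}F(x)\le C\Phi.\tag{5}$$

Let $t=\max\{|x-y|,R(x)\}$. The balls $B(u,s)$ with $|u-x|\le t$ and $2t\le s\le3t$ have total measure proportional to $t^{-\alpha}$. Each of them contains $B(x,t)$, and hence $x$, $y$ and at least $3k/2$ transmitters. Summing over $x$ and $y$ gives $\sum_xF(x)\le C\int_{m\ge3k/2}m^2/k\,d\mu$. Since $m^2/k\le6\varphi(m)$ for $m\ge3k/2$, the claim follows.

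*Step 2: Contracting tight groups.* Call a transmitter $x$ *crowded* if $B(x,R(x)/20)$ contains more than $3k/4$ transmitters. Choose a maximal set $O$ of crowded transmitters for which the balls $B(o,R(o)/4)$ are disjoint.

Every crowded $x$ lies within $R(o)/8$ of some $o\in O$. Indeed, maximality gives an $o$ with $|x-o|\le(R(x)+R(o))/4$, whence $|x-o|\le\frac23R(o)$ and $R(x)\le\frac53R(o)$. The balls $B(x,R(x)/20)$ and $B(o,R(o)/20)$ then lie in $B(o,\frac34R(o))$, which contains fewer than $3k/2$ transmitters. So they intersect. This gives $|x-o|\le(2R(o)+|x-o|)/20$, that is, $|x-o|\le\frac2{19}R(o)$.

Define $\psi\colon\mathbb R^d\to\mathbb R^d$ as follows. A point at distance $r\le R(o)/4$ from some $o\in O$ moves toward $o$, to distance $\max\{0,2r-R(o)/4\}$. All other points stay fixed. The map $\psi$ is 2-Lipschitz and sends each crowded transmitter to a point of $O$.

In $B(o,R(o)/4)$, points move by at most $R(o)/8$, and $R\ge\frac34R(o)$. Hence $|u-\psi(u)|\le\frac16\min\{R(u),R(\psi(u))\}$ for all $u$. It follows that
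$$|\psi(v)-\psi(x)|\le\Delta\quad\Longrightarrow\quad|v-x|<\max\{2\Delta,R(x)\}.\tag{6}$$
Indeed, $t=|\psi(v)-x|$ is at most $\Delta+R(x)/6$, and so
$$|v-x|\le t+\tfrac16(R(x)+t)\le\tfrac76\Delta+\tfrac{13}{36}R(x).$$

*Step 3: The blocks.* Choose $a_0$ uniformly from $\{0,\dots,D-1\}$. For $l\in\mathbb Z$, let $a_l$ be the residue of $2^{-l}a_0$ modulo $D$. The cubes of level $l$ are
$$2^l\big(\tfrac{a_l}{D}\mathbf 1+j+[0,1)^d\big),\qquad j\in\mathbb Z^d.$$
These grids are nested because $2a_{l+1}\equiv a_l \pmod D$.

Each $a_l$ is uniform. In a given coordinate, an interval of length $t$ is therefore cut at level $l$ with probability at most $t/2^l+1/D$. Taking the level whose cubes have diameter in $(\Delta/2,\Delta]$, we obtain for every set $S$ of diameter at most $t$
$$\Pr[\,S\text{ lies in no cube of diameter}\le\Delta\,]\le C\,(t/\Delta+1/D).\tag{7}$$

The *load* of a cube is the number of $v\in V$ with $\psi(v)$ in the cube. Put $x$ and $y$ in the same block if $\psi(x)$ and $\psi(y)$ lie in a common cube of load at most $Mk$. By (6), a cube of diameter at most $R(x)/2$ that contains $\psi(x)$ has load below $3k/2$. Since the cubes are nested, we obtain a partition into blocks of size at most $Mk$.

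The list consists of the $D$ partitions obtained in this way. They can be computed in polynomial time, because only polynomially many levels matter and the coordinates of each $\psi(x)$ involve a single square root.

*Step 4: Merging.* Call $x$ *exposed* if it is not crowded and a transmitter of another block lies within distance $\delta R(x)$. Let $X$ be the set of pairs of unexposed transmitters in different blocks.

Given the block plans, remove the channels of the exposed transmitters. Go through the blocks in turn. To each, apply the cyclic shift of its channels that minimizes the interference with the earlier blocks. A pair collides under exactly one of the $k$ shifts, so this adds at most $w(X)/k\le Kg(X)/k$ in total.

Then reinsert each exposed $x$ by Lemma 1, taking for $S$ the other transmitters in $B(x,R(x)/20)$. This costs at most $CF(x)$. Apply (7) to $\psi(B(x,\delta R(x)))$ with $\Delta=R(x)/2$. It shows that $x$ is exposed with probability at most $C\delta$. By (5), the expected sum of the bounds $CF(x)$ over the exposed transmitters is at most $C\delta\Phi$.

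*Step 5: Pairs in different blocks.* Let $Y$ be the set of pairs that can be written as $xy$ with $|x-y|>\delta R(x)$. It does not depend on $a_0$, and (5) gives $g(Y)/k\le C\delta^{-\alpha}\Phi$.

We have $X\subseteq Y$. This is immediate if one end of the pair is not crowded. If both ends are crowded, they have different images in $O$. With $o=\psi(x)$, we then have $|x-y|\ge R(o)/8\ge R(x)/9$.

Let $X(B)$ count the pairs of $X$ inside $B$. By (2), $g(X)/k=\int X(B)/k\,d\mu$. Every ball is of one of three kinds.

* If $m(B)\ge Ak$, then $X(B)\le m(B)^2/2$. These balls contribute at most $T(A)$.
* If $m(B)<Ak$ and $m(LB)>Mk$, then $X(B)/k\le A^2k/2$. By (3), these balls have measure at most $L^{\alpha+d}\Phi/\varphi(Mk)\le4L^{\alpha+d}\Phi/(M^2k)$. They contribute at most $2\delta\Phi$.
* Otherwise $m(LB)\le Mk$. Let $B$ have radius $s$, let $x,y\in B\cap V$, and put $\Delta=(L-1)s/2$. By (6), a cube of diameter at most $\Delta$ containing $\psi(x)$ has load at most $Mk$. Since $|\psi(x)-\psi(y)|\le4s$, (7) gives $\Pr[xy\in X]\le C\delta^{\alpha+1}$. The expected contribution of these balls is at most $C\delta^{\alpha+1}g(Y)/k\le C\delta\Phi$.

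Our bound on the merging cost depends only on $a_0$, and its expectation is at most $KT(A)+C\delta\Phi$. Some value of $a_0$ achieves this. □

It remains to pay for the term $T(A)$. If $\alpha>d$, it is negligible. Otherwise it may dominate, and the shifted inequalities show that it is unavoidable.

**Lemma 3.** *Assume that $K=1$ or $\alpha>d$. There is a finite set $\mathcal A\subset[2,\infty)$, depending only on $d,\alpha,K,\delta$, such that every network of distortion $K$ admits an $A\in\mathcal A$ with the following property. For $M=M(A,\delta)$, every partition into blocks $U$ of size at most $Mk$ and every $z\in\Theta^M_{k,n}$ satisfy*
$$\sum_U\mathrm{opt}(U)+K\,T(A)\le(1+C\delta)\,\langle w,z\rangle .$$

*Proof.* First let $\alpha>d$. By the definition of $\Theta^M_{k,n}$, we have $\sum_U\mathrm{opt}(U)\le\langle w,z\rangle$. In view of (4), it suffices to find a constant $A$ with $T(A)\le\delta\Phi$.

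For $\ell\ge1$, cover the unit ball by $J\le(3\ell)^d$ balls $B(e_j,1/\ell)$. Then $B(u,s)$ is covered by the balls $B_j=B(u+se_j,s/\ell)$. If $m=m(B(u,s))\ge2Jk$, convexity and monotonicity of $\varphi$ give
$$\sum_j\varphi(m(B_j))\ge J\varphi(m/J)\ge\frac{m^2}{4Jk}.$$
By (3) and translation invariance, each term on the left has integral $\ell^{-\alpha-d}\Phi$. Hence
$$T(2J)\le2J^2\ell^{-\alpha-d}\Phi\le2\cdot9^d\,\ell^{d-\alpha}\Phi.$$
Take $A=2J$ with $\ell$ sufficiently large.

Now let $K=1$, so that $w=g$. For any $A\ge2$, put $q=q(M(A,\delta),2/\delta)$ and $A'=q/\delta\ge A$. Split $g=g'+g''$, where
$$g''_{xy}=\mu\{B\mid x,y\in B,\ m(B)\ge A'k\}.$$
For each block $U$, let $\pi_U$ be the incidence vector of a plan that is optimal for the weights $g'+\delta g$. After division by $\delta$, these weights have distortion $2/\delta$. By Lemma 2, the classes of this plan have at most $q$ elements.

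The restriction of $z$ to $U$ is a convex combination of plans. Therefore
$$\sum_U\langle g',\pi_U\rangle\le\sum_U\langle g'+\delta g,\pi_U\rangle\le\langle g'+\delta g,z\rangle.\tag{8}$$
A ball with $m$ transmitters contains at most $(q-1)m/2$ co-channel pairs of the plans $\pi_U$. By (1), also $m^2/(2k)\le z(B\cap V)+m/2$. Integrating both bounds over the balls with $m\ge A'k$ gives
$$\sum_U\langle g'',\pi_U\rangle+T(A')\le\langle g'',z\rangle+\int_{m\ge A'k}\frac{qm}2\,d\mu\le\langle g'',z\rangle+\delta T(A').\tag{9}$$
Adding (8) and (9) and using (4), we obtain
$$\sum_U\mathrm{opt}(U)+T(A')\le(1+3\delta)\langle g,z\rangle.$$

Finally, put $A_0=2$ and $A_{i+1}=A_i'$, and let $\mathcal A=\{A_i\mid0\le i<\lceil1/\delta\rceil\}$. The differences $T(A_i)-T(A_{i+1})$ are nonnegative and sum to at most $T(2)\le2\Phi$. So some $A\in\mathcal A$ has $T(A)\le T(A')+2\delta\Phi$, and (4) completes the proof. □

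*Proof (of Theorem 1).* Take $A$ from Lemma 3 and the good partition from Prop. 5. Let $M$ be the largest of the numbers $M(A,\delta)$ over $\mathcal A$, and let $z$ attain $\mathrm{sdp}_M$. Merging block plans of cost at most $(1+\delta)\,\mathrm{opt}(U)$ gives a plan of cost at most
$$(1+\delta)\sum_U\mathrm{opt}(U)+K\,T(A)+C\delta\Phi\le(1+C\delta)\,\mathrm{sdp}_M .$$
For small $\delta$, this proves the first part.

For the second part, run through all $A\in\mathcal A$ and all partitions in the corresponding lists. Solve the blocks by Prop. 4, merge, and return the cheapest plan found. Its cost is at most $(1+C\delta)\,\mathrm{sdp}_M\le(1+C\delta)\,\mathrm{opt}$. □

## 6 Proving Exactness Using Positive Definite Functions

In this section $d$ is sharp, $\alpha>d$, $w=g$ and $N=n/k$. The lower bound holds for every network in a cube and every $k$.

**Proposition 6.** *Consider any sequence of networks with $N\to\infty$, each lying in a cube of volume $N$, and any points $z\in\Theta_{k,n}$. For $t>0$, put*
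$$G_n(t)=\frac1n\sum_{x\in V}\sum_{y\ne x}z_{xy}\,e^{-t|x-y|^2}.$$
*Then $\liminf G_n(t)\ge\vartheta(t)$. Consequently, uniformly over all networks in a cube of volume $v$,*
$$\mathrm{sdp}\ge\Big(\frac\zeta2-o(1)\Big)\,n\,(N/v)^{\alpha/d}\qquad(N\to\infty).\tag{10}$$

*Proof.* Take $f$ as in Definition 3. The matrices $(f(x-y))_{x,y\in V}$ and $Z-\frac1k\mathbf 1\mathbf 1^T$ are positive semidefinite, so their inner product is nonnegative. Since $z\ge0$, this gives
$$G_n(t)\ge\frac1n\sum_x\sum_{y\ne x}z_{xy}f(x-y)\ge\frac1{kn}\sum_{x,y\in V}f(x-y)-f(0).$$

Let $\Omega$ be the cube enlarged by the margin $N^{1/(2d)}$, so that $|\Omega|=(1+o(1))N$. Apply positive definiteness to the signed measure $\sum_x\delta_x-k\,\mathbf 1_\Omega\,du$ and divide by $kn=k^2N$. This gives
$$\frac1{kn}\sum_{x,y}f(x-y)\ge\frac2n\sum_x\int_\Omega f(x-u)\,du-\frac1N\int_\Omega\int_\Omega f(u-u')\,du\,du'.$$
As $f$ is integrable, the right-hand side tends to $2\int f-\int f=\int f$. Hence $\liminf G_n(t)\ge\vartheta(t)-\varepsilon$ for every $\varepsilon>0$.

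The identity $r^{-\alpha}=\Gamma(\alpha/2)^{-1}\int_0^\infty e^{-tr^2}t^{\alpha/2-1}dt$ yields
$$\frac2n\langle g,z\rangle=\int_0^\infty G_n(t)\frac{t^{\alpha/2-1}}{\Gamma(\alpha/2)}\,dt,\qquad\zeta=\int_0^\infty\vartheta(t)\frac{t^{\alpha/2-1}}{\Gamma(\alpha/2)}\,dt.\tag{11}$$
Fatou's lemma gives (10) for $v=N$, and scaling gives the general case. The estimate is uniform because the sequence was arbitrary. □

For random networks, we also need to control the cost of Lemma 1.

**Lemma 4.** *In the setting of Theorem 2, put $I(x)=\frac4k\sum_{j>k/4}r_j(x)^{-\alpha}$. For large $k$, each transmitter $x$ satisfies $\mathbb E[I(x)^2]^{1/2}\le CN^{\alpha/d}$.*

*Proof.* A ball of radius $r$ has probability at most $c\,r^d$, where $c$ depends only on $d$ and $\rho$. Hence
$$\Pr[r_j(x)\le r]\le\binom nj(cr^d)^j\le(ecn\,r^d/j)^j.$$
The variable $Y=j/(ecn\,r_j(x)^d)$ thus satisfies $\Pr[Y\ge y]\le y^{-j}$. For $j\ge4\alpha/d$, this gives $\mathbb E[Y^{2\alpha/d}]\le2$. So $r_j(x)^{-\alpha}$ has $L^2$-norm at most $C(n/j)^{\alpha/d}$. Now sum over $j>k/4$, using $\alpha>d$. □

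*Proof (of Theorem 2).* Divide $\mathbb R^d$ into cubes $Q$ of side $\eta$. Let $\rho_Q$ be the average of $\rho$ on $Q$, and let $\rho_\eta$ be the resulting step function. Only the finitely many cubes with $\rho_Q>0$ matter. As $\eta\to0$, we have $\rho_\eta\to\rho$ in $L^1$, and by boundedness $\int\rho_\eta^{1+\alpha/d}\to\int\rho^{1+\alpha/d}$.

*Lower bound.* The number $n_Q$ of transmitters in $Q$ satisfies $n_Q/n\to\rho_Q|Q|$ in probability. A feasible point of the relaxation restricts to a feasible point on $V\cap Q$. Summing (10) over the cubes gives, in probability,
$$\frac{\mathrm{sdp}}{nN^{\alpha/d}}\ge\frac\zeta2\int\rho_\eta^{1+\alpha/d}-o(1).\tag{12}$$

*Upper bound.* Fix a small $\beta>0$ and a large integer $h$. For each $Q$, let $\Lambda_Q=(N\rho_Q)^{-1/d}\Lambda$, and let $P_Q$ be the correspondingly scaled copy of a fixed fundamental parallelotope of $\Lambda$. Tile space with the translates of $P_Q/h$ by the vectors of $\Lambda_Q/h$. Keep the tiles that lie in $Q$ at distance at least $\beta$ from its boundary. A tile has volume $1/(N\rho_Qh^d)$, so at most $Nh^d$ tiles are kept in total.

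The tiles of $Q$ fall into $h^d$ families modulo $\Lambda_Q$. Reserve disjoint sets of $\kappa=\lfloor k/h^d\rfloor$ channels for these families. In each kept tile, give distinct reserved channels to as many transmitters as possible. Let $W$ be the set of transmitters that remain without a channel.

Suppose that $x\in Q$ has received a channel. Its co-channel partners in $Q$ lie in translates of its tile by distinct nonzero vectors $v\in\Lambda_Q$. The partner for $v$ is at distance at least $(1-C/h)|v|$. These partners therefore contribute at most
$$(1-C/h)^{-\alpha}\,\zeta\,(N\rho_Q)^{\alpha/d}$$
to the interference at $x$. Partners in other cubes contribute at most $Nh^d\beta^{-\alpha}=o(N^{\alpha/d})$.

A kept tile $S$ in $Q$ contains a binomial number $n_S$ of transmitters, with mean $np_S$, where $p_S=\int_S\rho$. Since $n\rho_Q|S|=k/h^d\le\kappa+1$,
$$\mathbb E\max\{0,n_S-\kappa\}\le\sqrt{np_S}+1+n\int_S|\rho-\rho_Q|.$$
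By Cauchy–Schwarz, the first two terms sum over the tiles to at most $\sqrt{nNh^d}+Nh^d$. This is $o(n)$ because $k\to\infty$. The tile diameters tend to zero, so
$$\limsup\frac{\mathbb E|W|}n\le\sigma:=\|\rho-\rho_\eta\|_1+\omega,$$
where $\omega$ is the $\rho$-measure of the points within $2\beta$ of the boundary of a cube.

Insert the transmitters of $W$ by Lemma 1, taking for $S$ their $\lfloor k/4\rfloor$ nearest neighbors. The additional cost is at most $\sum_{x\in W}I(x)$. By Cauchy–Schwarz and Lemma 4, its expectation is at most $C(n\,\mathbb E|W|)^{1/2}N^{\alpha/d}$. Altogether,
$$\limsup\frac{\mathbb E[\mathrm{opt}]}{nN^{\alpha/d}}\le(1-C/h)^{-\alpha}\,\frac\zeta2\int\rho_\eta^{1+\alpha/d}+C\sqrt\sigma .$$
Let $h\to\infty$ and $\beta\to0$, and then $\eta\to0$. The right-hand side tends to $\lambda=\frac\zeta2\int\rho^{1+\alpha/d}$.

*Convergence.* Put $Y_n=\mathrm{opt}/(nN^{\alpha/d})$. By (12) and $\mathrm{sdp}\le\mathrm{opt}$, the bounded variables $\max\{0,\lambda-Y_n\}$ tend to zero in probability, and hence in mean. Together with $\limsup\mathbb EY_n\le\lambda$, this gives $\mathbb E|Y_n-\lambda|\to0$. The normalized semidefinite bound is squeezed between (12) and $Y_n$.

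*The linear relaxation.* Put $z_{xy}=0$ if one of $x,y$ is among the $\lfloor k/4\rfloor$ nearest neighbors of the other. Put $z_{xy}=4/(k(k+1))$ otherwise. In a set of $k+1$ transmitters, at most half of the pairs have value zero, so the clique inequalities hold. The triangle inequalities hold because $z\le\frac12$ for $k\ge3$. The value of $z$ is at most $\frac1k\sum_xI(x)$, and Lemma 4 bounds its expectation by $CnN^{\alpha/d}/k$. □

*Proof (of Prop. 2).* Scale the lattice to covolume one. The square then has area $(1+o(1))n$, and (10) gives $\mathrm{sdp}\ge(\zeta/2-o(1))\,nk^{-\alpha/2}$. Each class of the pattern lies in a congruent copy of $\sqrt k\,\Lambda$, so the pattern costs at most $(\zeta/2)\,nk^{-\alpha/2}$. □

*Proof (of Prop. 3).* Scale by $\sqrt N$, so that $a$ becomes the minimal distance of $\Lambda$. Apply Prop. 6 to the incidence vectors of the plans.

By dominated convergence, $\max\{0,\vartheta-G_n\}$ tends to zero in $L^1(t^{\alpha/2-1}dt)$. By (11) and the hypothesis on the cost, the integral of $G_n-\vartheta$ tends to zero as well. So $G_n\to\vartheta$ in this space. Each $G_n$ is monotone and $\vartheta$ is continuous, so the convergence holds at every $t>0$.

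The function $G_n$ is the Laplace transform of the measure that puts mass $1/n$ at $|x-y|^2$ for each ordered co-channel pair. By the continuity theorem [12, Sec. XIII.1], these measures converge to $\sum_{v\in\Lambda\setminus\{0\}}\delta_{|v|^2}$ on bounded intervals whose endpoints carry no limiting mass. The lattice has six vectors of length $a$ and no other nonzero vector shorter than $\sqrt3a$. For small fixed $\eta>0$, the number of ordered co-channel pairs is therefore

* $o(n)$ at distances up to $(1-\eta)a$;
* $(6+o(1))n$ at distances in $((1-\eta)a,(1+\eta)a]$;
* $o(n)$ at distances in $((1+\eta)a,1.7a]$.

Call a transmitter *bad* if it belongs to a pair of the first kind, and *good* otherwise. Call the members of a pair of the second kind *neighbors*. Two good neighbors of $x$ are more than $(1-\eta)a$ apart, so they subtend an angle of at least $\pi/3-O(\eta)$ at $x$. Thus no transmitter has more than six good neighbors. In particular, only $o(n)$ neighboring pairs consist of a good and a bad transmitter.

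Next divide the plane into squares of diameter $a/2$, and let $b_{S,c}$ count the bad transmitters in square $S$ on channel $c$. The number of neighboring pairs of bad transmitters is $O(\sum b_{S,c}^2)$. This sum counts bad transmitters and pairs of the first kind, so it is $o(n)$.

Hence all but $o(n)$ transmitters have exactly six good neighbors and no other co-channel transmitter within $1.7a$. The six angles between consecutive neighbors are each at least $\pi/3-O(\eta)$ and sum to $2\pi$, so each equals $\pi/3+O(\eta)$. Choose $\eta$ small compared with $\varepsilon$. □

## 7 Conclusion

For general weights, MINIMUM $k$-PARTITION with $k\ge3$ admits no finite approximation ratio unless $\mathcal P=\mathcal{NP}$. Under power-law path loss in fixed dimension, it can be approximated to any fixed accuracy in polynomial time, for every placement of the transmitters and every number of channels.

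Given the planar Fourier minorants of [24, 25], we also obtain an explanation of the strength observed in [10]. The relaxation contains the Cohn–Kumar bound, and that bound is sharp in the plane. On random planar networks with $\alpha>2$ and $k,\,n/k\to\infty$, the relaxation therefore loses nothing to first order.

These results have limits. The exponent in the running time grows very fast with $1/\varepsilon$, so the scheme is not a practical method. Theorem 2 gives no rate of convergence, so it makes no numerical prediction for the instances in [10].

Three questions seem the natural next ones. How fast does the semidefinite gap close on random networks as $k$ grows? Is there an approximation scheme whose exponent does not depend on $\varepsilon$? Does a scheme still exist when adjacent-channel interference is included?
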